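\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\SWAP}{\mathrm{SWAP}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
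\allowdisplaybreaks

\title{On the quantum communication cost of\\ high-precision inner product estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two laboratories hold $N$ copies each of unknown states $\rho$ and $\sigma$ of dimension $d=2^n$, and they want to know $\tr(\rho\sigma)$ to additive error $\epsilon$. With classical communication this takes $\Theta(\max\{1/\epsilon^2,\sqrt d/\epsilon\})$ copies. We ask how many qubits they must exchange \emph{in total} to use fewer copies, when joint local operations and two-way classical communication are free.

Write $N=\sqrt{d/G}/\epsilon$, and suppose that $G$, $1/\epsilon$ and $N\epsilon^2$ exceed suitable absolute constants. The previous lower bound was $\log G-O(1)$ qubits, and previous protocols send $\Omega(1/\epsilon^2)$ qubits. We show that each can be exponentially far from the truth:
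\begin{itemize}[leftmargin=*]
\item \textbf{Communication upper bound}: $O(\min\{G,1/\epsilon\}\log(G/\epsilon))$ qubits suffice for all mixed states. For small $G$, the protocol spends its qubits on squeezing the noise of a measurement that is then carried out with classical communication.
\item \textbf{Communication lower bound}: $\Omega(\epsilon^{-1}\log(1+\epsilon G))$ qubits are necessary, even for pure states. This is $\Omega(G)$ when $G\le1/\epsilon$.
\end{itemize}
The bounds agree within a factor $O(\log(1/\epsilon))$, which answers a question of Gong, Haferkamp, Ye and Zhang up to that factor. In particular, $O(nd^{1/3})$ qubits give the optimal $O(1/\epsilon^2)$ copies at every precision, and $\Omega(d^{1/3})$ qubits are needed for this at $\epsilon=d^{-1/3}$.
\end{abstract}

\section{Introduction}

A basic way to compare two quantum devices is to estimate the inner product $\tr(\rho\sigma)$ of the states they prepare~\cite{elben}. Let $d=2^n$ be the dimension and $\epsilon$ the additive error. If the states can be brought together, swap tests need $O(1/\epsilon^2)$ copies. If the devices share only a classical channel, Anshu, Landau and Liu~\cite{all} showed that the sample complexity is $\Theta(\max\{1/\epsilon^2,\sqrt d/\epsilon\})$.

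Gong, Haferkamp, Ye and Zhang~\cite{ghyz} interpolated between these cases. In their model Alice sends Bob a fixed number of qubits \emph{for every copy}, and the copies are measured one at a time. Their algorithm was recently shown to be optimal in that model~\cite{li}. They also asked what happens when joint local measurements are allowed and the \emph{total} number of transmitted qubits is bounded. We study that question, with two-way communication as in the work of Arunachalam and Schatzki~\cite{as}.

\begin{problem}[Inner product estimation with $k$ qubits in total]\label{prob:main}
Alice has $N$ copies of an unknown $n$-qubit state $\rho$, and Bob has $N$ copies of an unknown $n$-qubit state $\sigma$. They may use arbitrary local operations and memory, shared randomness, and unlimited two-way classical communication. They start without entanglement and send at most $k$ qubits, in either direction, in every run. For all $\rho$ and $\sigma$, their output must be within $\epsilon$ of $\tr(\rho\sigma)$ with probability at least $2/3$.
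\end{problem}

\noindent No value of $k$ allows fewer than $\Omega(1/\epsilon^2)$ copies~\cite{all,ghyz}. Above this floor, we describe a protocol by its \emph{gain}
\begin{equation}\label{eq:gain}
G=\frac{d}{N^2\epsilon^2},\qquad\text{so that}\qquad N=\frac1{\sqrt G}\cdot\frac{\sqrt d}{\epsilon}.
\end{equation}
Classical communication achieves only $G=O(1)$. Arunachalam and Schatzki proved $N=\Omega(\sqrt{d/2^k}/\epsilon)$, that is, $k\ge\log G-O(1)$. On the other side, the protocols of Refs.~\cite{ghyz,as} that use a quantum channel send $\Omega(1/\epsilon^2)$ quantum messages, one for each swap test. These results leave open whether a few qubits are very valuable at high precision or of no use at all. Our first result shows that they are useful.

\begin{theorem}[Informal, see Theorem~\ref{thm:upper}]\label{thm:upper_informal}
If $\epsilon\le1/2$, $G\ge1$, and $N\epsilon^2$ exceeds an absolute constant, then Problem~\ref{prob:main} can be solved with $k=O(\min\{G,1/\epsilon\}\log(G/\epsilon))$ qubits.
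\end{theorem}

\noindent For example, as long as the floor is not reached, $O(\log(1/\epsilon))$ qubits reduce the number of copies by any desired constant factor, whatever the dimension. This is far too few qubits to run $1/\epsilon^2$ swap tests, or even to estimate an amplitude to precision $\epsilon$.

The protocol first hashes the copies, as in Ref.~\cite{as}, into about $1/\epsilon^2$ pairs of registers of dimension $K=\Theta(G)$. It remains to count how many pairs lie in the symmetric subspace. With classical communication, one measures both halves of each pair in a common random basis and counts the agreements, which gives a variance $K$ times too large. We keep the choices of basis in quantum registers and prepare a spin-squeezed state, in each branch of which at most $q$ pairs have been touched. This costs $O(q\log(K/\epsilon))$ qubits. The same local measurement is then applied to \emph{all} pairs, and its variance is smaller by a factor of order $q$.

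Our second result shows that the linear cost in $G$ is unavoidable.

\begin{theorem}[Informal, see Theorem~\ref{thm:lower}]\label{thm:lower_informal}
If $N\ge1/\epsilon^2$, and $G$ and $1/\epsilon$ exceed absolute constants, then every protocol for Problem~\ref{prob:main} sends $k=\Omega(\epsilon^{-1}\log(1+\epsilon G))$ qubits. This holds even when $\rho$ and $\sigma$ are promised to be pure.
\end{theorem}

\noindent For $G\le1/\epsilon$ this raises the lower bound from $\log G$ to $\Omega(G)$. The two theorems agree within a factor $O(\log(1/\epsilon))$ wherever both apply, and within a constant factor when $G\ge\epsilon^{-1-\gamma}$ for a fixed $\gamma>0$. For the proof, we run the protocol on random states with correlation $x$ and continue its acceptance probability to complex $x$. A partial transposition bounds this function on a large disc, and a Bernstein-type inequality then bounds its slope on the real axis.

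In terms of copies, the first $1/\epsilon$ qubits obey a square-root law. This regime is invisible when $\epsilon$ is treated as a constant.

\begin{corollary}\label{cor:sqrt}
For $\epsilon\le1/20$ and $1\le k\le1/\epsilon$, the sample complexity of Problem~\ref{prob:main} is
\[
\Omega\Bigl(\max\Bigl\{\frac1{\epsilon^2},\frac1\epsilon\sqrt{\frac dk}\Bigr\}\Bigr)
\qquad\text{and}\qquad
O\Bigl(\max\Bigl\{\frac1{\epsilon^2},\frac1\epsilon\sqrt{\frac{d\log(1/\epsilon)}k}\Bigr\}\Bigr).
\]
\end{corollary}

\noindent We also obtain the cost of matching the sample complexity of the swap test.

\begin{corollary}\label{cor:optimal}
Let $N=\lceil C/\epsilon^2\rceil$ for a sufficiently large constant $C$, and suppose that $\min\{d\epsilon^2,1/\epsilon\}$ exceeds a constant depending on $C$. The least $k$ for which Problem~\ref{prob:main} can be solved is $\Omega(\min\{d\epsilon^2,1/\epsilon\})$ and $O(n\min\{d\epsilon^2,1/\epsilon\})$.
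\end{corollary}

\noindent Up to the factor $n$, this cost rises as $\epsilon$ decreases, peaks at $d^{1/3}$ when $\epsilon=d^{-1/3}$, and then falls. For $\epsilon=O(d^{-1/2})$, classical communication already achieves $O(1/\epsilon^2)$ copies. By comparison, sending the copies for swap tests costs $\Theta(n/\epsilon^2)$ qubits.

\subsection{Related works}

\paragraph{Inner product and purity estimation.}
The collision estimator comes from Refs.~\cite{elben,all}, and Ref.~\cite{ghyz} combines it with a swap test on part of each copy. The closest work to ours is Ref.~\cite{as}. Its lower bound (Theorem~3.7 there) uses the robustness of entanglement. Its protocol for pure states (Theorem~3.8 there) projects onto random subspaces of dimension $K=\Omega(\epsilon^{-2}\log d)$ and runs swap tests on copies that land in the same subspace. It uses $O(\sqrt{d/K}/\epsilon^2)$ copies and $\Theta(1/\epsilon^2)$ messages. We borrow this hashing step and analyze it for mixed states and all $K\ge2$. Li et al.~\cite{li} closed the $\sqrt\epsilon$ gap of Ref.~\cite{ghyz} for purity estimation with bounded memory.

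\paragraph{Distributed counting and squeezing.}
Running a query algorithm across a channel is an idea of Buhrman, Cleve and Wigderson~\cite{bcw}. With amplitude estimation~\cite{bhmt}, it gives the familiar cost of about $1/\epsilon$ messages for inner products of classically known vectors; see e.g.~\cite{gp}. The branch $G\ge1/\epsilon$ of our upper bound applies this idea to swap operators. The branch $G\le1/\epsilon$ is inspired by Caves's proposal to squeeze the unused port of an interferometer~\cite{caves} and by spin squeezing~\cite{ku}.

\paragraph{Partial transposition and polynomial methods.}
Relaxing local measurements to measurements with positive partial transpose is standard in data hiding~\cite{dlt}, and it has been used for property testing in Refs.~\cite{harrow,ab}. Bounding the slope of an acceptance probability follows the polynomial method for counting~\cite{nw} and communication~\cite{razborov}. Our hard ensemble is the model of weak thermal light for which Tsang~\cite{tsang} separated local from nonlocal interferometry. The additional ingredient is a trace-norm bound on its partial transpose at complex correlation.

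\subsection{Outlook}

\paragraph{The logarithmic gap.}
We do not know whether the factor $\log(1/\epsilon)$ is necessary. In the simplest open case, $G$ is a large constant and $\epsilon\to0$. Our protocol then sends $O(\log(1/\epsilon))$ qubits, while our lower bound is a constant.

\paragraph{Rounds and memory.}
Our protocol is interactive and stores about $1/\epsilon^2$ registers on each side. How much of the gain survives with a constant number of rounds, or with small local memories?

\paragraph{Other observables.}
The squeezing step uses the fact that the collision test compresses to a multiple of a projector. It would be useful to find the corresponding tradeoff for $\tr(W\rho\otimes\sigma)$ with a general observable $W$.

\subsection{Roadmap}
Section~\ref{sec:prelim} collects the standard tools. Section~\ref{sec:pt} turns a bound on communication into a bound on a partial transpose. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower_informal}. Section~\ref{sec:upper} proves Theorem~\ref{thm:upper_informal} and the two corollaries.

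\section{Preliminaries}\label{sec:prelim}

We write $\|X\|$, $\|X\|_2$ and $\|X\|_1$ for the operator, Frobenius and trace norms, and $\|v\|$ for the Euclidean norm of a vector. The partial transpose on Bob's side is $X^\Gamma$. We put $[M]=\{1,\dots,M\}$, and $\log$ has base two. LOCC stands for local operations and classical communication.

\subsection{Basic tools from quantum information}

\paragraph{Mutually unbiased bases.}
If $K\ge2$ is a power of two, then $\C^K$ has $K+1$ mutually unbiased bases $\{\ket{e_{r,i}}\}_{i\in[K]}$, $r\in[K+1]$~\cite{wf}. They form a projective $2$-design~\cite{kr}, which means
\begin{equation}\label{eq:mub}
\sum_{r,i}\proj{e_{r,i}}^{\otimes2}=I+\SWAP.
\end{equation}

\paragraph{Coherent states.}
The Fock space $\bigoplus_{m\ge0}\mathrm{Sym}^m(\C^d)$ is the tensor product of $d$ one-mode Fock spaces. For $\alpha\in\C^d$, the coherent state is
\[
\ket\alpha=e^{-\|\alpha\|^2/2}\bigoplus_{m\ge0}\frac{\alpha^{\otimes m}}{\sqrt{m!}}=\ket{\alpha_1}\otimes\dots\otimes\ket{\alpha_d}.
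\]
For one mode with annihilation operator $a$, we have $a\ket u=u\ket u$ and $|\langle u|v\rangle|^2=e^{-|u-v|^2}$. A bounded operator on finitely many modes is determined by its expectation values in coherent states.

\paragraph{Approximate counting.}
A \emph{phase query} to $T\subseteq[M]$ acts on a register with basis $\{\ket\emptyset\}\cup\{\ket j:j\in[M]\}$. It multiplies $\ket j$ by a chosen phase $e^{i\varphi}$ if $j\in T$, and it fixes the other basis vectors. The vector $\ket\emptyset$ allows controlled queries. The next lemma is amplitude estimation followed by taking a median.

\begin{lemma}[Theorem~12 of Ref.~\cite{bhmt}]\label{lem:bhmt}
For $0<\gamma,\delta\le1/2$, one can estimate $|T|$ within $\gamma M$, with probability at least $1-\delta$, using $O(\gamma^{-1}\log(1/\delta))$ phase queries.
\end{lemma}

\subsection{Haar random unitaries}
Let $U$ be Haar random in $U(d)$. For unit vectors $u,v$ and integers $t\ge1$, we have $\E|\bra uU\ket v|^{2t}\le t!/d^t$. For states with $\tr(\rho\sigma)=f$,
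\begin{equation}\label{eq:twirl}
\E\bigl[U\rho U^\dagger\otimes U\sigma U^\dagger\bigr]=\frac{(d-f)I+(df-1)\SWAP}{d(d^2-1)}.
\end{equation}
For a smooth real function $g$ on $U(d)$, let $|\nabla g|(U)$ be the largest derivative of $s\mapsto g(e^{isH}U)$ at $s=0$, over Hermitian $H$ with $\|H\|_2=1$. The logarithmic Sobolev inequality on $U(d)$~\cite{meckes} implies the Poincar\'e inequality
\begin{equation}\label{eq:poincare}
\Var g(U)\le O(1/d)\cdot\E|\nabla g|^2.
\end{equation}

\subsection{A Bernstein-type inequality}

\begin{lemma}\label{lem:bernstein}
Let $\eta>0$ and $H\ge1$, and let $g$ be holomorphic near the strip $|\im\theta|\le\eta$. If $|g|\le1$ on the real line and $|g|\le e^H$ on the strip, then $|g'|\le eH/\eta$ on the real line.
\end{lemma}
\begin{proof}
The three-lines theorem on each half of the strip gives $|g(\theta)|\le e^{H|\im\theta|/\eta}$. Apply Cauchy's estimate on a circle of radius $\eta/H$ around a real point.
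\end{proof}

\section{From quantum communication to partial transposition}\label{sec:pt}

The lower bound uses the communication constraint only through the following standard fact.

\begin{lemma}\label{lem:pt}
Consider a protocol that sends at most $k$ qubits. Let $F$ be the POVM element, acting on the inputs, of any event determined by its output. Then $0\le F\le I$ and $\|F^\Gamma\|\le2^k$.
\end{lemma}
\begin{proof}
By teleportation, the protocol is an LOCC measurement on the inputs together with a state $\Phi$ of $k$ Bell pairs. Let $\tilde F$ be the element of this measurement for the event. Both $\tilde F$ and $I-\tilde F$ are separable, so $0\le\tilde F^\Gamma\le I$. For every operator $X$ on the inputs,
\[
|\tr(F^\Gamma X)|=|\tr(\tilde F(X^\Gamma\otimes\Phi))|=|\tr(\tilde F^\Gamma(X\otimes\Phi^\Gamma))|\le\|X\|_1\|\Phi^\Gamma\|_1=2^k\|X\|_1.\qedhere
\]
\end{proof}

\noindent The same proof, and hence our lower bound, applies to LOCC protocols assisted by any shared state $\tau$ with $\|\tau^\Gamma\|_1\le2^k$.

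\section{Lower bound for inner product estimation}\label{sec:lower}

Throughout this section we assume
\begin{equation}\label{eq:assume}
\epsilon\le1/20,\qquad N\ge1/\epsilon^2,\qquad G\ge10^4.
\end{equation}
We fix a protocol for Problem~\ref{prob:main} that is correct on pure states. Let $F$ be the POVM element of the event that its output exceeds $1/4+5\epsilon/2$. Put $\nu=4N/d$. From \eqref{eq:gain} and \eqref{eq:assume},
\begin{equation}\label{eq:params}
\nu\le\frac4G\le\frac1{10},\qquad d\epsilon^2\ge G,\qquad d\nu^2=\frac{16}{G\epsilon^2}.
\end{equation}

\subsection{An ensemble with tunable correlation}

\begin{definition}[Correlated Gaussian ensemble]\label{def:ensemble}
Let $\alpha,\alpha'\in\C^d$ have independent, circularly symmetric complex Gaussian entries with $\E|\alpha_i|^2=\E|\alpha_i'|^2=\nu$. For $x\in[-1,1]$, let $\beta=x\alpha+\sqrt{1-x^2}\,\alpha'$. We write $\E_x$ for the expectation over $(\alpha,\beta)$.
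\end{definition}

We feed coherent states to the protocol through a channel $\cE$. It measures the particle number $m$ and keeps $N$ of the particles if $m\ge N$. Otherwise it outputs a fixed computational basis state $\tau_0$. With $\psi_\alpha=\alpha\alpha^\dagger/\|\alpha\|^2$,
\begin{equation}\label{eq:channel}
\cE(\proj\alpha)=(1-\pi_\alpha)\psi_\alpha^{\otimes N}+\pi_\alpha\tau_0,\qquad
\pi_\alpha=\Pr[\mathrm{Poisson}(\|\alpha\|^2)<N].
\end{equation}
The acceptance probability at correlation $x$ is
\[
\phi(x)=\E_x\tr\bigl[F\,\bigl(\cE(\proj\alpha)\otimes\cE(\proj\beta)\bigr)\bigr]\in[0,1].
\]

\begin{lemma}\label{lem:jump}
For $x_0=1/2$ and $x_1=\sqrt{1/4+5\epsilon}$, we have $\phi(x_1)-\phi(x_0)\ge1/6$.
\end{lemma}
\begin{proof}
Let $x\in[0,1]$. The variables $\|\alpha\|^2/(\nu d)$, $\|\beta\|^2/(\nu d)$ and $\alpha^\dagger\beta/(\nu d)$ have means $1$, $1$ and $x$, and each has variance $1/d$. By Chebyshev's inequality, all three are within $\epsilon/10$ of their means, except with probability at most $300/(d\epsilon^2)\le0.03$.

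On this event, $|\sqrt{\tr(\psi_\alpha\psi_\beta)}-x|\le3\epsilon/10$, so $|\tr(\psi_\alpha\psi_\beta)-x^2|\le\epsilon$. Also $\|\alpha\|^2,\|\beta\|^2\ge2N$, so Chebyshev's inequality gives $\pi_\alpha+\pi_\beta\le4/N\le0.01$. Hence the output is within $2\epsilon$ of $x^2$ with probability at least $2/3-0.04\ge7/12$. This gives $\phi(x_0)\le5/12$ and $\phi(x_1)\ge7/12$.
\end{proof}

\subsection{Continuation to complex correlation}

By \eqref{eq:channel}, the transpose of $\cE(\proj\beta)$ is $\cE(\proj{\bar\beta})$. The $d$ coordinates of $(\alpha,\beta)$ are independent. Therefore
\begin{equation}\label{eq:phi}
\phi(x)=\tr\bigl[F^\Gamma\,(\cE\otimes\cE)(\omega_x^{\otimes d})\bigr],\qquad
\omega_x=\E_x\bigl[\proj{\alpha_1}\otimes\proj{\bar\beta_1}\bigr].
\end{equation}
The next lemma is the main estimate. Its exponent is quadratic in $\nu$ and involves only the imaginary part of the correlation.

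\begin{lemma}\label{lem:continuation}
Let $0<\nu\le1/10$. The map $x\mapsto\omega_x$ extends to a holomorphic family of trace-class operators near the disc $|z|^2\le1/(2\nu)$. On this disc,
\[
\|\omega_z\|_1\le\exp\bigl(24\nu^2(\im z)^2\bigr).
\]
\end{lemma}
\begin{proof}
Set
\[
A=1+\nu,\qquad\zeta=\nu^2z^2,\qquad\Delta=A^2-\zeta,\qquad t=\frac{\nu z}\Delta,\qquad w=1-\frac A\Delta=\frac{\nu A-\zeta}\Delta.
\]
On the disc, $|\zeta|\le\nu/2$, $|\Delta|\ge1$, $|w|\le0.16$ and $|t|\le0.23$. Let $a,b$ be the annihilation operators of the two modes, and let $\ket{i,j}$ be the number basis. Define
\begin{align}
\ket{v_{ij}(t)}&=e^{ta^\dagger b^\dagger}\ket{i,j}=\sum_{l\ge0}t^l\sqrt{\binom{i+l}l\binom{j+l}l}\,\ket{i+l,j+l},\nonumber\\
\omega_z&=\frac1\Delta\sum_{i,j\ge0}w^{i+j}\ket{v_{ij}(t)}\bra{v_{ij}(\bar t)}.\label{eq:series}
\end{align}
Each term is holomorphic in $z$. Since $\sum_i\binom{i+l}l|w|^i=(1-|w|)^{-l-1}$, the trace norms of the terms add up to
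\begin{equation}\label{eq:norm}
\frac1{|\Delta|}\sum_{l\ge0}\frac{|t|^{2l}}{(1-|w|)^{2l+2}}
=\frac{1}{|\Delta|\bigl((1-|w|)^2-|t|^2\bigr)}
=\frac{|\Delta|}{(|\Delta|-|\nu A-\zeta|)^2-|\zeta|}.
\end{equation}
The same computation with $|w|$ and $|t|$ replaced by $1/4$ shows that the series converges uniformly in trace norm near the disc. So $\omega_z$ is holomorphic there.

We check that \eqref{eq:series} agrees with \eqref{eq:phi} at $z=x\in[-1,1]$. In the coherent state $\ket u\otimes\ket v$, the operator \eqref{eq:series} has expectation
\begin{equation}\label{eq:husimi}
\frac1\Delta\exp\Bigl(-\frac A\Delta(|u|^2+|v|^2)+\frac{\nu x}\Delta(uv+\bar u\bar v)\Bigr).
\end{equation}
The operator in \eqref{eq:phi} has expectation $\E_x\exp(-|u-\alpha_1|^2-|\bar v-\beta_1|^2)$. This is $\pi^2$ times the density at $(u,\bar v)$ of a centered complex Gaussian with covariance $\left(\begin{smallmatrix}A&\nu x\\\nu x&A\end{smallmatrix}\right)$, and so it also equals \eqref{eq:husimi}. Thus the two operators coincide.

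It remains to bound \eqref{eq:norm}. Let $h=|\zeta|-\re\zeta=2\nu^2(\im z)^2$, so that $0\le h\le\nu\le1/10$. For real $r\ge2|\zeta|$, the identity $|r-\zeta|^2=(r-|\zeta|)^2+2rh$ gives
\[
r-|\zeta|\le|r-\zeta|\le r-|\zeta|+2h.
\]
Apply this with $r=A^2$ and with $r=\nu A$, and write $\Delta_0=A^2-|\zeta|\ge1$. We get $|\Delta|\le\Delta_0+2h$ and $|\Delta|-|\nu A-\zeta|\ge A-2h>0$. The last denominator in \eqref{eq:norm} is therefore at least $(A-2h)^2-|\zeta|\ge\Delta_0-5h$. Hence
\[
\|\omega_z\|_1\le\frac{\Delta_0+2h}{\Delta_0-5h}\le\frac{1+2h}{1-5h}\le e^{12h}.\qedhere
\]
\end{proof}

\subsection{Lower bound with bounded total quantum communication}

\begin{theorem}\label{thm:lower}
Let $\epsilon\le1/20$, $N\ge1/\epsilon^2$ and $G=d/(N\epsilon)^2\ge10^4$. Every protocol for Problem~\ref{prob:main} that is correct on pure states satisfies
\[
k+1\ge\frac c\epsilon\ln(1+\epsilon G),
\]
where $c>0$ is an absolute constant.
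\end{theorem}
\begin{proof}
Channels do not increase the trace norm of any operator. So \eqref{eq:phi}, Lemmas~\ref{lem:pt} and~\ref{lem:continuation}, and \eqref{eq:params} extend $\phi$ holomorphically, with
\[
|\phi(z)|\le2^k\|\omega_z\|_1^d\le2^k\exp\Bigl(\frac{384(\im z)^2}{G\epsilon^2}\Bigr)\qquad\text{for }|z|^2\le G/8.
\]
Let $g(\theta)=\phi(\cos\theta)$, and take $\eta>0$ with $\cosh^2\eta\le G/8$. On the strip $|\im\theta|\le\eta$ we have $|\cos\theta|\le\cosh\eta$ and $|\im\cos\theta|\le\sinh\eta$. On the real line $g$ is a probability. Thus Lemma~\ref{lem:bernstein} applies with $H=k+1+384\sinh^2\eta/(G\epsilon^2)$.

The points of Lemma~\ref{lem:jump} are $x_i=\cos\theta_i$ with $\theta_i\in[\pi/4,\pi/3]$. On this interval the derivative of $\cos^2\theta$ has modulus at least $\sqrt3/2$, so $|\theta_0-\theta_1|\le6\epsilon$. Hence $|g'|\ge1/(36\epsilon)$ at some real point. Since $36e<100$, we obtain, with $u=\epsilon G$,
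\begin{equation}\label{eq:master}
k+1\ge\frac1\epsilon\Bigl(\frac\eta{100}-\frac{384\sinh^2\eta}u\Bigr).
\end{equation}
Choose $\sinh\eta=c_1\min\{u,\sqrt u\}$ with $c_1=10^{-6}$. This is allowed, because $\cosh^2\eta\le1+u\le1+G/20\le G/8$. By concavity of the logarithm,
\[
\eta\ge\ln(1+\sinh\eta)\ge c_1\ln(1+\min\{u,\sqrt u\})\ge\frac{c_1}2\ln(1+u).
\]
Also $\sinh^2\eta/u=c_1^2\min\{u,1\}\le2c_1^2\ln(1+u)$. Substituting in \eqref{eq:master} proves the theorem with $c=c_1/200-768c_1^2>0$.
\end{proof}

\noindent Since $\epsilon^{-1}\ln(1+\epsilon G)\ge\frac12\min\{G,1/\epsilon\}$, the additive $1$ can be absorbed when $G$ and $1/\epsilon$ are large enough. This gives Theorem~\ref{thm:lower_informal}.

\section{Upper bound for inner product estimation}\label{sec:upper}

\subsection{Counting symmetric pairs with a squeezed collision test}\label{sec:count}

Suppose that Alice holds registers $\sA_1,\dots,\sA_M$ and Bob holds $\sB_1,\dots,\sB_M$. All have dimension $K\ge2$, a power of two. Let $P_j=(I+\SWAP)/2$ on $\sA_j\sB_j$. For $T\subseteq[M]$, let $\cH_T$ be the joint eigenspace on which $P_j=1$ exactly for $j\in T$. In this subsection the input is an unknown unit vector $\ket\chi\in\cH_T$, where $T$ is also unknown, and the goal is to estimate $m=|T|$.

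All of our quantum communication goes through the following variant of the simulation in Ref.~\cite{bcw}.

\begin{lemma}\label{lem:remote}
Let $Y_j$ be a unitary on $\sC_j\sA_j\sB_j$, where $\sC_j$ is a further register of Alice. Suppose Alice has a register indexed by the sets $E\subseteq[M]$ with $|E|\le q$, where $q\ge1$. Then $\sum_E\proj E\otimes\prod_{j\in E}Y_j$ can be implemented exactly by sending $O(q\log(MK))$ qubits.
\end{lemma}
\begin{proof}
Alice sends the set register. Controlled on $E=\{j_1<\dots<j_l\}$, Bob swaps $\sB_{j_i}$ with the $i$th of $q$ blank registers. He sends these $q$ registers and the set register to Alice. Controlled on $E$, she applies each $Y_{j_i}$ with the $i$th received register in place of $\sB_{j_i}$, and she sends the registers back. Bob undoes his swaps, which restores the blanks, and returns the set register.
\end{proof}

\noindent With $q=1$ and $Y_j=e^{i\varphi P_j}$, this is a phase query to $T$. It costs $O(\log(MK))$ qubits and leaves $\ket\chi$ unchanged.

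\paragraph{The collision test.}
Let $\sC_j$ have dimension $K+1$ and start in the uniform superposition $\ket+$. In the \emph{collision test}, Alice measures each $\sC_j$ and announces the outcome $r_j$. Both parties measure pair $j$ in the basis $\{\ket{e_{r_j,i}}\}_i$, and they count the pairs on which their outcomes agree. This is an LOCC procedure, and the count has the distribution of the observable
\[
X=\sum_{j=1}^M\Pi_j,\qquad\Pi_j=\sum_r\proj r_{\sC_j}\otimes\sum_i\proj{e_{r,i}}^{\otimes2}_{\sA_j\sB_j}.
\]
Each $\Pi_j$ is a projector. With $p=2/(K+1)$, the definition and \eqref{eq:mub} give
\begin{equation}\label{eq:compress}
\Pi_jP_j=P_j\Pi_j=\Pi_j,\qquad\bra+\Pi_j\ket+=pP_j.
\end{equation}
So on $\ket+^{\otimes M}\ket\chi$ the count is binomial with parameters $m$ and $p$. The estimator $X/p$ is unbiased and has variance at most $KM$.

\paragraph{Excitations.}
To reduce this variance we change the initial state. Put
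\[
Z_j=\proj+_{\sC_j}\otimes P_j,\qquad V_j=\frac{(\Pi_j-p)Z_j}{\sqrt{p(1-p)}}.
\]
From \eqref{eq:compress} and $\Pi_j^2=\Pi_j$ we get $V_j^\dagger V_j=Z_j$, $\bra+_{\sC_j}V_j=0$, and
\begin{equation}\label{eq:twolevel}
\Pi_jZ_j=pZ_j+\sqrt{p(1-p)}\,V_j,\qquad\Pi_jV_j=\sqrt{p(1-p)}\,Z_j+(1-p)V_j.
\end{equation}
Thus $V_j$ is a partial isometry whose range is orthogonal to its initial space. The operator
\begin{equation}\label{eq:Y}
Y_j=V_j+V_j^\dagger+I-Z_j-V_jV_j^\dagger
\end{equation}
is unitary, commutes with $P_j$, and satisfies $Y_jZ_j=V_j$. For $E\subseteq T$ and $0\le l\le m$, define
\[
\ket{\Omega_E}=\Bigl(\prod_{j\in E}V_j\Bigr)\ket+^{\otimes M}\ket\chi,\qquad
\ket{\Psi_l}=\binom ml^{-1/2}\sum_{E\subseteq T,\,|E|=l}\ket{\Omega_E}.
\]
In $\ket{\Omega_E}$, the register $\sC_j$ is orthogonal to $\ket+$ for $j\in E$ and equal to $\ket+$ for $j\notin E$. So these vectors are orthonormal, and \emph{Alice can read $E$ from her own registers}.

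For $j\notin T$, the projector $\Pi_j$ annihilates every $\ket{\Omega_E}$. Summing \eqref{eq:twolevel} over $j\in T$ therefore gives
\begin{equation}\label{eq:jacobi}
(X-pm)\ket{\Psi_l}=(1-2p)l\ket{\Psi_l}+\gamma_l(m)\ket{\Psi_{l+1}}+\gamma_{l-1}(m)\ket{\Psi_{l-1}},
\end{equation}
where $\gamma_l(m)=\sqrt{p(1-p)(l+1)(m-l)}$. For $q\le m$, let $J_m$ be the symmetric tridiagonal matrix indexed by $0,\dots,q$, with diagonal entries $(1-2p)l$ and off-diagonal entries $\gamma_0(m),\dots,\gamma_{q-1}(m)$. If $c\in\mathbb R^{q+1}$ has $c_q=0$, then \eqref{eq:jacobi} shows that, for every real $\lambda$,
\begin{equation}\label{eq:residual}
\Bigl\|(X-pm-\lambda)\sum_lc_l\ket{\Psi_l}\Bigr\|=\|(J_m-\lambda)c\|.
\end{equation}
A rough estimate of $m$ is enough to make this small.

\begin{lemma}[Squeezing]\label{lem:squeeze}
Let $1\le q\le M/4$ and $m_0\in[M/2,M]$. There are a unit vector $c\in\mathbb R^{q+1}$ with $c_q=0$ and a real number $\lambda$ such that
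\[
\|(J_m-\lambda)c\|\le4\sqrt{pM/q}
\]
for all $m\in[M/2,M]$ with $|m-m_0|\le M/(4q)$.
\end{lemma}
\begin{proof}
Let $D$ be diagonal with entries $1-l/q$ for $0\le l\le q$. Then $\tr D^2\ge(q+1)/3$. Averaging over a real orthonormal eigenbasis of $J_{m_0}$, we find an eigenvector $v$ with $\|Dv\|^2\ge1/3$. Let $\lambda$ be its eigenvalue, and put $c=Dv/\|Dv\|$. Then $c_q=0$.

We have $(J_{m_0}-\lambda)Dv=[J_{m_0},D]v$. The commutator is supported on the two diagonals next to the main one, and its entries have modulus $\gamma_l(m_0)/q\le\sqrt{pM/q}$. Hence $\|(J_{m_0}-\lambda)c\|\le2\sqrt3\sqrt{pM/q}$.

For $l<q$, both $m-l$ and $m_0-l$ are at least $M/4$. So
\[
|\gamma_l(m)-\gamma_l(m_0)|\le\sqrt{pq}\,\frac{|m-m_0|}{\sqrt M}\le\frac14\sqrt{pM/q},
\]
and $\|J_m-J_{m_0}\|\le\frac12\sqrt{pM/q}$. Finally, $2\sqrt3+\frac12<4$.
\end{proof}

Next we prepare the required superposition of subsets of the unknown set $T$.

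\begin{lemma}[State preparation]\label{lem:prepare}
Let $0<\delta\le1/2$ and $1\le q\le\delta\sqrt M/6$. Suppose $m,m_0\in[M/2,M]$ and $|m-m_0|\le\delta M/(16q)$. Given $m_0$ and a unit vector $c\in\mathbb R^{q+1}$, Alice can use $q$ phase queries to prepare a state within Euclidean distance $\delta/2$ of
\begin{equation}\label{eq:sets}
\sum_{l=0}^qc_l\binom ml^{-1/2}\sum_{E\subseteq T,\,|E|=l}\ket E,
\end{equation}
tensored with blank workspace.
\end{lemma}
\begin{proof}
Let $\ket u$ and $\ket{u_T}$ be the uniform superpositions over $[M]$ and $T$. We use one Grover step with matched phases, as in Ref.~\cite{ck}. Choose $\varphi$ with $4\sin^2(\varphi/2)=M/m_0$, and put $\xi=e^{i\varphi}-1$. Then $\xi^2=-e^{i\varphi}M/m_0$. A phase query with angle $\varphi$, followed by the unitary $I+\xi\proj u$, maps $\ket u$ to
\[
\xi\sqrt{m/M}\,\ket{u_T}+(1+\xi+\xi^2m/M)\ket u=\xi\sqrt{m/M}\,\ket{u_T}+e^{i\varphi}(1-m/m_0)\ket u.
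\]
Alice then multiplies every $\ket j$, $j\in[M]$, by the known phase $\bar\xi/|\xi|$. The result $\ket{\tilde u}$ satisfies
\[
\|\tilde u-u_T\|\le|\sqrt{m/m_0}-1|+|1-m/m_0|\le2|1-m/m_0|\le\frac\delta{4q}.
\]
All three operations fix $\ket\emptyset$.

Alice prepares $\sum_lc_l\ket u^{\otimes l}\ket\emptyset^{\otimes(q-l)}$ and applies this procedure to each of the $q$ registers. Different values of $l$ lie in orthogonal subspaces, so the result is within $\delta/4$ of $\sum_lc_l\ket{u_T}^{\otimes l}\ket\emptyset^{\otimes(q-l)}$.

Among $l\le q$ independent uniform elements of $T$, a repetition occurs with probability at most $q^2/(2m)\le q^2/M$. So $\ket{u_T}^{\otimes l}$ is within $\sqrt{2q^2/M}\le\delta/4$ of the uniform superposition over $l$-tuples of distinct elements of $T$. Finally, for each $E\subseteq[M]$ with $|E|\le q$, consider the uniform superposition of the orderings of $E$, padded with $\emptyset$. These vectors are orthonormal. Hence a local unitary, independent of $T$, maps each of them to $\ket E$ with blank workspace. Applying it completes the preparation.
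\end{proof}

\begin{algorithm}[ht]
\caption{Squeezed collision test.}\label{algo:squeeze}
\begin{algorithmic}[1]
\REQUIRE $M$ pairs in a state of $\cH_T$ with $|T|\ge M/2$, a number $0<\delta\le1/2$, and $1\le q\le\delta\sqrt M/6$.
\ENSURE An estimate of $m=|T|$.
\STATE Use Lemma~\ref{lem:bhmt} to find $m_0\in[M/2,M]$ within $\delta M/(16q)$ of $m$, with failure probability $\delta/4$.
\STATE Alice computes $c$ and $\lambda$ from $m_0$ as in Lemma~\ref{lem:squeeze}, and runs the preparation of Lemma~\ref{lem:prepare}.
\STATE Alice sets every $\sC_j$ to $\ket+$. The parties apply Lemma~\ref{lem:remote} with the unitaries \eqref{eq:Y}.
\STATE Alice uncomputes the set register, by coherently subtracting from it the encoding of the set of $j$ for which $\sC_j$ is orthogonal to $\ket+$. She does nothing if that set has more than $q$ elements.
\STATE The parties run the collision test and output $(X-\lambda)/p$.
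\end{algorithmic}
\end{algorithm}

\begin{theorem}[Counting symmetric pairs]\label{thm:count}
Let $K\ge2$ be a power of two, let $M\ge1$ and $q\ge0$ be integers, and let $0<\delta\le1/2$. There is a protocol that sends $O(q\delta^{-2}\log(MK))$ qubits and has the following properties.
\begin{enumerate}[label=(\alph*)]
\item The POVM elements of its output commute with every $P_j$.
\item For every $T$ and every input in $\cH_T$, with probability at least $1-\delta$ it estimates $|T|$ with error
\[
O\Bigl(\sqrt M+\min\Bigl\{\frac M{q+1},\sqrt{\frac{KM}{\delta(q+1)}}\Bigr\}\Bigr).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Append $M$ pairs in the symmetric state $\ket{00}$, and subtract them from the final estimate. This only doubles $M$, so we may assume $m\ge M/2$.

We give one protocol for each term of the minimum, and the parties use the better one. For $q=0$, they output $0$ or run the plain collision test, and Chebyshev's inequality gives (b). Now let $q\ge1$. Step~1 of Algorithm~\ref{algo:squeeze} alone has error at most $\delta M/(16q)$, which gives the first term. If $q>\delta\sqrt M/6$, this error is also $O(\sqrt M)$ and we are done. Otherwise they run the whole algorithm, which we now analyze.

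Condition on the success of Step~1. Steps~1 and~2 do not change $\ket\chi$. If Step~2 produced \eqref{eq:sets} exactly, then Step~3 would map $\ket E\ket+^{\otimes M}\ket\chi$ to $\ket E\ket{\Omega_E}$, and Step~4 would leave $\sum_lc_l\ket{\Psi_l}$. In that state, \eqref{eq:residual} and Lemma~\ref{lem:squeeze} give
\[
\E\Bigl[\Bigl(\frac{X-\lambda}p-m\Bigr)^2\Bigr]\le\frac{16M}{pq}\le\frac{16KM}q.
\]
So the error would exceed $8\sqrt{KM/(\delta q)}$ with probability at most $\delta/4$. The actual state is within distance $\delta/2$ of the ideal one, which changes any probability by at most $\delta/2$. Together with Step~1, the failure probability is at most $\delta$.

Steps~1 and~2 make $O(q\delta^{-1}\log(1/\delta))$ phase queries, and Step~3 sends $O(q\log(MK))$ qubits. This gives the stated cost. Before the collision test, the input registers are touched only through Lemma~\ref{lem:remote}, with unitaries that commute with every $P_j$. The collision test enters the output only through $X$, which also commutes with every $P_j$. This proves (a).
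\end{proof}

\subsection{Inner product estimation with bounded total quantum communication}

Write $d=KL$, where $K\ge2$ and $L$ are powers of two. Let $R=N^2/L$, and assume for now that
\begin{equation}\label{eq:hashassume}
N\le L,\qquad R\ge1.
\end{equation}
Algorithm~\ref{algo:main} hashes the copies into about $R$ pairs and applies Theorem~\ref{thm:count}. A label can occur on several copies, so the pairs carry weights that keep the underlying statistic unbiased. The absolute constant $C_1$ is fixed in Lemma~\ref{lem:hash}.

\begin{algorithm}[ht]
\caption{Inner product estimation by hashing and counting.}\label{algo:main}
\begin{algorithmic}[1]
\REQUIRE $N$ copies each of $\rho$ and $\sigma$, and a factorization $d=KL$ satisfying \eqref{eq:hashassume}.
\ENSURE An estimate of $f=\tr(\rho\sigma)$.
\STATE Both parties apply one shared Haar random $U\in U(d)$ to every copy. They measure the last $\log L$ qubits of every copy and announce the outcomes, which we call labels.
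\STATE Let label $x\in[L]$ occur $n_x$ times for Alice and $n'_x$ times for Bob, and put $W_x=n_xn'_x$. If $W_x>0$, they keep the first copy with label $x$ on each side. This is a pair of $K$-dimensional registers of \emph{weight} $W_x$.
\STATE If $\sum_xW_x^{14}>C_1R$, they abort.
\STATE Let $q_*=\min\{K,\sqrt R\}$, and let $M_w$ be the number of pairs of weight $w$. For each $w\ge1$ with $M_w>0$, they apply Theorem~\ref{thm:count} to these pairs, with $q=\lfloor q_*/w^6\rfloor$ and $\delta=1/(20w^2)$. Call the result $\hat m_w$.
\STATE They compute $\hat S=\sum_{w:M_w>0}w(2\hat m_w-M_w)$ and output
\[
\hat f=\frac{(d^2-1)\hat S/N^2-(d-K)}{dK-1}.
\]
\end{algorithmic}
\end{algorithm}

By Theorem~\ref{thm:count}(a), the output distribution is unchanged if $\SWAP$ is measured on every kept pair right after Step~2. We analyze this modified experiment. Let $s_x\in\{\pm1\}$ be the outcome on the pair with label $x$, and let $m_w$ be the number of outcomes $+1$ among the pairs of weight $w$. Then $\hat S$ is an estimate of
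\[
S=\sum_{x:W_x>0}W_xs_x=\sum_ww(2m_w-M_w).
\]

\begin{lemma}\label{lem:hash}
Under \eqref{eq:hashassume},
\[
\E S=N^2\,\frac{d-K+(dK-1)f}{d^2-1},\qquad\Var S=O(R).
\]
For a suitable absolute constant $C_1$, Step~3 aborts with probability at most $1/10$.
\end{lemma}
\begin{proof}
Let $\rho'=U\rho U^\dagger$ and $\sigma'=U\sigma U^\dagger$. Let $\rho_x,\sigma_x$ be their $K\times K$ diagonal blocks with label $x$, and put $a_x=\tr\rho_x$ and $b_x=\tr\sigma_x$. Each of $a_x$ and $b_x$ is $K$ times a convex combination of variables of the form $|\bra uU\ket v|^2$. Convexity and H\"older's inequality give
\begin{equation}\label{eq:moments}
\E[a_x^ib_x^j]\le\frac{(i+j)!}{L^{i+j}}.
\end{equation}
Given $U$, the counts $n_x$ and $n'_x$ are independent binomials. For a fixed integer $t\ge1$ we have $\E[n_x^t\mid U]=O(\sum_{i=1}^t(Na_x)^i)$, and similarly for $n_x'$. Since $N\le L$, \eqref{eq:moments} yields
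\begin{equation}\label{eq:weights}
\E\sum_xW_x^t=O\bigl(L\cdot(N/L)^2\bigr)=O(R).
\end{equation}
The claim about Step~3 follows from the case $t=14$ and Markov's inequality.

Given $U$ and all labels, the kept pairs are in a product of the states $\rho_x\otimes\sigma_x/(a_xb_x)$. So the $s_x$ are conditionally independent, with means $f_x=\tr(\rho_x\sigma_x)/(a_xb_x)\in[0,1]$. Therefore
\[
\E[S\mid U]=N^2g(U),\qquad g(U)=\sum_x\tr(\rho_x\sigma_x).
\]
If $Q_x$ is the rank-$K$ projector onto label $x$, then $\tr(\rho_x\sigma_x)=\tr[(\rho'\otimes\sigma')Q_x^{\otimes2}\SWAP]$. By \eqref{eq:twirl},
\[
\E g=L\,\frac{(d-f)K+(df-1)K^2}{d(d^2-1)}=\frac{d-K+(dK-1)f}{d^2-1}.
\]

By the law of total variance, $\Var S$ is a sum of three contributions.

\emph{The swap outcomes.} Given $U$ and the labels, the variance is at most $\sum_xW_x^2$. Its expectation is $O(R)$ by \eqref{eq:weights}.

\emph{The labels.} Let $x_i$ and $y_j$ be the labels of Alice and Bob. The conditional mean of $S$ is $\sum_{i,j}\mathbf 1[x_i=y_j]f_{x_i}$. Given $U$, two terms of this sum are independent unless they share an index. So its variance given $U$ is at most
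\[
N^2\sum_xa_xb_x+N^3\sum_xa_xb_x(a_x+b_x).
\]
By \eqref{eq:moments}, the expectation is at most $2N^2/L+12N^3/L^2\le14R$.

\emph{The unitary.} Let $\cP(X)=\sum_xQ_xXQ_x$, so that $g=\tr(\rho'\cP(\sigma'))$. The derivative of $g$ in the direction $H$ is $i\tr(H[\rho',\cP(\sigma')])+i\tr(H[\sigma',\cP(\rho')])$. Hence
\[
|\nabla g|\le2\|\rho'\cP(\sigma')\|_2+2\|\sigma'\cP(\rho')\|_2.
\]
Since $\rho'^2\le\rho'$, we have $\|\rho'\cP(\sigma')\|_2^2\le\sum_x\tr(\rho_x\sigma_x^2)\le\sum_xa_xb_x^2$, and likewise for the other term. Thus $\E|\nabla g|^2=O(1/L^2)$. By \eqref{eq:poincare}, this contribution is $N^4\Var g=O(N^4/(dL^2))$, which is $O(R)$ because $N\le L\le d$.
\end{proof}

\begin{lemma}[Performance of Algorithm~\ref{algo:main}]\label{lem:performance}
Under \eqref{eq:hashassume}, Algorithm~\ref{algo:main} sends $O(\min\{K,\sqrt R\}\log(RK))$ qubits in every run. There is an absolute constant $C_0\ge2$ such that $|\hat f-f|\le C_0/\sqrt R$ with probability at least $2/3$.
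\end{lemma}
\begin{proof}
No qubits are sent before Step~4. If that step is reached, then $M_w\le C_1R/w^{14}$ for all $w$. Its cost is at most
\[
\sum_{w\ge1}O\bigl(q_*w^{-6}\cdot w^4\log(RK)\bigr)=O(q_*\log(RK)).
\]
Except with probability $\sum_w1/(20w^2)<1/10$, every call to Theorem~\ref{thm:count} succeeds. Since $\lfloor q_*/w^6\rfloor+1\ge q_*/w^6$, we then have
\[
|\hat m_w-m_w|=O\Bigl(\sqrt{M_w}+\min\Bigl\{\frac{w^6M_w}{q_*},\;w^4\sqrt{\frac{KM_w}{q_*}}\Bigr\}\Bigr)=O\bigl(w^{-3}\sqrt R\bigr).
\]
The last step uses the first term of the minimum if $q_*=\sqrt R$, and the second if $q_*=K$. Multiplying by $2w$ and summing gives $|\hat S-S|=O(\sqrt R)$.

By Lemma~\ref{lem:hash} and Chebyshev's inequality, $|S-\E S|=O(\sqrt R)$ except with probability $1/10$. An abort has probability at most $1/10$. So $|\hat S-\E S|=O(\sqrt R)$ with probability at least $7/10$. The output inverts the affine map $f\mapsto\E S$, whose slope is $N^2(dK-1)/(d^2-1)\ge R/2$. Hence $|\hat f-f|=O(1/\sqrt R)$.
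\end{proof}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. If $\epsilon\le1/2$, $N\ge C/\epsilon^2$ and $G=d/(N\epsilon)^2\ge1$, then Problem~\ref{prob:main} can be solved for all mixed states with
\[
k\le C\min\{G,1/\epsilon\}\log(G/\epsilon).
\]
\end{theorem}
\begin{proof}
Let $R_0=C_0^2/\epsilon^2$, and take $C\ge2C_0^2$, so that $N\ge2R_0$. Let $L$ be the largest power of two with $L\le N^2/R_0$. Then $R=N^2/L$ lies in $[R_0,2R_0)$, and $L>N^2/(2R_0)\ge N$. So \eqref{eq:hashassume} holds. Moreover,
\[
K=d/L=G\epsilon^2R\in[C_0^2G,\,2C_0^2G),
\]
so $K$ is a power of two and at least $4$. By Lemma~\ref{lem:performance}, the error is at most $\epsilon$ with probability at least $2/3$, and the cost is $O(\min\{G,1/\epsilon\}\log(G/\epsilon))$.
\end{proof}

\subsection{Consequences for the sample complexity}

\begin{proof}[Proof of Corollary~\ref{cor:sqrt}]
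Every protocol has $N=\Omega(1/\epsilon^2)$; see Ref.~\cite{all} or Section~4.1 of Ref.~\cite{ghyz}. After increasing $N$ by a constant factor, we may assume $N\ge1/\epsilon^2$. If $G<10^4$, then $G=O(k)$. Otherwise Theorem~\ref{thm:lower} gives $\epsilon G\le e^{2\epsilon k/c}-1$, which is $O(\epsilon k)$ because $\epsilon k\le1$. In both cases $G=O(k)$, and so $N=\Omega(\sqrt{d/k}/\epsilon)$.

For the upper bound, take $N=\lceil C'\max\{\epsilon^{-2},\epsilon^{-1}\sqrt{d\log(1/\epsilon)/k}\}\rceil$ with $C'$ a large constant. Then $G\le k/(C'^2\log(1/\epsilon))\le1/\epsilon$. If $G\ge1$, the protocol of Theorem~\ref{thm:upper} sends at most $2CG\log(1/\epsilon)\le k$ qubits. If $G<1$, then $N>\sqrt d/\epsilon$, and the LOCC protocol of Ref.~\cite{all} uses $O(N)$ copies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:optimal}]
For $N=\lceil C/\epsilon^2\rceil$ we have $G=\Theta(d\epsilon^2)$ and $\log(G/\epsilon)\le n$. The hypothesis makes $G$ and $1/\epsilon$ large enough to apply Theorems~\ref{thm:lower} and~\ref{thm:upper}, and to absorb the additive $1$ in the former.
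\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{elben} A.~Elben et al. Cross-platform verification of intermediate scale quantum devices. \emph{Phys. Rev. Lett.} 124, 010504 (2020).

\bibitem{all} A.~Anshu, Z.~Landau and Y.~Liu. Distributed quantum inner product estimation. \emph{STOC} 2022. arXiv:2111.03273.

\bibitem{ghyz} W.~Gong, J.~Haferkamp, Q.~Ye and Z.~Zhang. On the sample complexity of purity and inner product estimation. arXiv:2410.12712 (2024).

\bibitem{li} Z.~Li, M.~Liu, C.~Tian, S.~Qin and J.~C.~S.~Lui. Optimal sample complexity of purity estimation and purest state identification with limited quantum memory. arXiv:2611.36429 (2026).

\bibitem{as} S.~Arunachalam and L.~Schatzki. Distributed inner product estimation with limited quantum communication. arXiv:2410.12684 (2024).

\bibitem{bcw} H.~Buhrman, R.~Cleve and A.~Wigderson. Quantum vs.\ classical communication and computation. \emph{STOC} 1998.

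\bibitem{bhmt} G.~Brassard, P.~H{\o}yer, M.~Mosca and A.~Tapp. Quantum amplitude amplification and estimation. \emph{Contemp. Math.} 305, 53--74 (2002).

\bibitem{gp} M.~Gragera Garc\'es and L.~Pira. Quantum ring all-reduce: communication and privacy advantages for distributed learning. arXiv:2606.20344 (2026).

\bibitem{caves} C.~M.~Caves. Quantum-mechanical noise in an interferometer. \emph{Phys. Rev. D} 23, 1693 (1981).

\bibitem{ku} M.~Kitagawa and M.~Ueda. Squeezed spin states. \emph{Phys. Rev. A} 47, 5138 (1993).

\bibitem{dlt} D.~P.~DiVincenzo, D.~W.~Leung and B.~M.~Terhal. Quantum data hiding. \emph{IEEE Trans. Inf. Theory} 48, 580 (2002).

\bibitem{harrow} A.~W.~Harrow. Approximate orthogonality of permutation operators, with application to quantum information. arXiv:2309.00715 (2023).

\bibitem{ab} O.~Akresh and J.~Beckey. Tight bounds for purity and product testing from partial transposition. arXiv:2608.27217 (2026).

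\bibitem{nw} A.~Nayak and F.~Wu. The quantum query complexity of approximating the median and related statistics. \emph{STOC} 1999.

\bibitem{razborov} A.~A.~Razborov. Quantum communication complexity of symmetric predicates. \emph{Izv. Math.} 67, 145--159 (2003).

\bibitem{tsang} M.~Tsang. Quantum nonlocality in weak-thermal-light interferometry. \emph{Phys. Rev. Lett.} 107, 270402 (2011).

\bibitem{wf} W.~K.~Wootters and B.~D.~Fields. Optimal state-determination by mutually unbiased measurements. \emph{Ann. Phys.} 191, 363--381 (1989).

\bibitem{kr} A.~Klappenecker and M.~R\"otteler. Mutually unbiased bases are complex projective 2-designs. \emph{ISIT} 2005.

\bibitem{meckes} E.~Meckes and M.~Meckes. Spectral measures of powers of random matrices. \emph{Electron. Commun. Probab.} 18, no.~78 (2013).

\bibitem{ck} D.~P.~Chi and J.~Kim. Quantum database search by a single query. In \emph{Quantum Computing and Quantum Communications}, LNCS 1509 (1999).

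\end{thebibliography}
\end{document}
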